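\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defin}{Definition}
\newcommand{\Gam}{\overline{\Gamma}^*}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{On the Undecidability of Secure Unicast Capacity\\ in Erasure Networks with Unique Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secret message capacity of several erasure networks with state feedback is given by a linear program. This paper shows that such characterizations cannot be extended to all networks with at most one directed path between any two nodes, once two links can be wiretapped.
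We construct such networks in which only some nodes generate randomness and each of many unicast sessions has a link to itself. Their capacity region is a cube without security and a polytope with one wiretapped link. If any $t\geq2$ links can be wiretapped, a section of the region is a truncation of the almost entropic cone. For $t=2$ we assume packets of at least two symbols.
It follows that achievability is undecidable, that one fixed network admits no linear or semidefinite program, and that linear schemes are insufficient.
We also prove undecidability for two unicast sessions on a tree, when the eavesdropper chooses from a prescribed list of link sets of unbounded size.
\end{abstract}

\section{Introduction}
Agarwal, Cardone and Fragouli~\cite{ACF} determined the secret message capacity region of three erasure networks with two unicast sessions: the Y-, the reverse Y- and the X-network. In their model the relays have no randomness, packets are publicly acknowledged, and one unknown link is wiretapped. Each region is given by a Linear Program (LP) and is attained by a linear scheme in which the sessions pool their random packets. Coding across sessions thus pays off under security, although routing suffices without it. We ask how far such characterizations can be pushed if we stay with networks on which the problem without security is trivial.

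The networks of~\cite{ACF} have at most one directed path between any two nodes. We keep this property and give two constructions. In both, some nodes have unlimited randomness and the others, including some sources, have none.

In the first construction there are many sessions, each occupies a single link, and no link is shared. The sessions interact only through the supply of random packets. With one wiretapped link the capacity region is given by an LP. If any $t\geq2$ links can be wiretapped, then a rate vector that depends affinely on a set function $h$ is achievable exactly when $h$ is a limit of entropy vectors. For $t=2$ the packets must have at least two symbols, and the network depends on the packet size. For $t\geq 3$ one network works for all packet sizes.

The second construction is a tree with two unicast sessions. Here the eavesdropper picks one of a prescribed list of large link sets, and $h$ is encoded in the erasure probabilities.

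The main difficulty is the case $t=2$. To encode entropy vectors, we must force two nodes to send the same information. An eavesdropper who spends one wiretap on the link of a message has only one left, so she can never see both transmissions. We use her erasures instead. If a wiretapped erasure link uses its randomness with full efficiency, then its packets must be nearly independent given her side information. We impose this for many choices of side information at once. Since a packet takes only $q^L$ values, these choices must fit together inside each packet like parallel classes of hyperplanes in $\mathbb{F}_q^L$, and one of them is then determined by the others (Lemma~\ref{lem:rigid}). The argument applies to all schemes, linear or not.

\noindent{\bf Related Work.}
LP characterizations are known for a single link~\cite{CzapP2P} and for three small single-session networks~\cite{CzapLP}. For line networks, \cite{Line} gives an LP when one link or all links are wiretapped, and an LP outer bound in between. Achievable LPs for general networks appear in~\cite{LPform}, and further multiple unicast networks are studied in~\cite{ACFbutterfly,ACFjournal}.

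For general topologies, secure network coding~\cite{CaiYeung} is known to be hard. Chan and Grant~\cite{ChanGrant} constructed secure multicast problems that are solvable exactly when a given set function is almost entropic, a property that Yashfe~\cite{Yashfe} proved undecidable. We borrow their idea of using one link for each subset of the variables. Cui, Ho and Kliewer~\cite{Cui} proved NP-hardness. Huang et al.~\cite{Huang} showed that one session with one wiretapped link is as hard as multiple unicast. These reductions use several paths between the same two nodes, and those of~\cite{ChanGrant,Huang} embed a problem that is already hard without security. We know of no earlier hardness result for networks with unique paths, or for trees.

The closest precedent for our use of erasures is the example of Dikaliotis et al.~\cite{Dikaliotis}, in which separating channel coding from network coding fails when two links are wiretapped together. The proof of Lemma~\ref{lem:rigid} uses three classical ideas: the derivative formula behind the area theorem~\cite{AKtB}, the wringing technique~\cite{Dueck,Ahlswede}, and the counting argument that determines the last parallel class of a finite affine plane from the others (see~\cite{Bruck}).

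\noindent{\bf Paper Organization.}
Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:proof} contains the constructions, the schemes and the main steps of the converse. Section~\ref{sec:concl} lists what remains open. The Appendices complete the converse.

\section{System Model and Main Results}\label{sec:model}
\noindent{\bf Notation.}
We write $[a:b]=\{a,\ldots,b\}$ and $Y_{\cI}=(Y_i)_{i\in\cI}$. A packet is an element of $\mathbb{F}_q^L$. Entropies and the length $|T|$ of a string $T$ are measured in packets. The total correlation is $\TC(Y_{\cI}|C)=\sum_{i\in\cI}H(Y_i|C)-H(Y_{\cI}|C)$. At block length $n$, the relation $a\lesssim b$ means $a\leq b+o(n)$, and $a\approx b$ means $|a-b|=o(n)$.

An entropy vector lists the values $h(S)=H(\xi_i:i\in S)$, $\emptyset\neq S\subseteq[1:m]$, for some finite random variables $\xi_1,\ldots,\xi_m$. We always set $h(\emptyset)=0$. The \emph{almost entropic cone} $\Gam_m$ is the closure of the set of entropy vectors. It is a convex cone~\cite{ZY}, so it contains every limit of vectors of the form $\frac1nH(\xi_i:i\in S\,|\,C)$.

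We use the channel model of~\cite{ACF} on a finite directed acyclic graph. In each time slot, link $e$ takes one packet from its tail. The packet is erased with probability $\delta_e<1$ at the head and with probability $\delta_{e\text{E}}$ at an eavesdropper on that link. All erasures are independent. The input and the two outputs over $n$ slots are $X_e^n$, $Y_e^n$ and $Z_e^n$. The erasures at the heads are announced publicly, and $F$ denotes this feedback. We use only three kinds of link:
\begin{itemize}
\item a \emph{private link} has $\delta_{e\text{E}}=1$;
\item a \emph{public link} has $\delta_{e\text{E}}=0$;
\item a \emph{half link} has $\delta_e=0$ and $\delta_{e\text{E}}=1/2$.
\end{itemize}
Each node has either unlimited private randomness or none. Session $j$ has a source, a destination and a uniform message $W_j$ of $N_j$ packets. Any node may be a source or a destination. The messages and the nodes' randomness are mutually independent, and $W$ denotes all the messages. A node's transmissions are functions of its messages, its randomness, the packets it received earlier and the earlier feedback.

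\begin{defin}
Fix a collection of sets of links, called wiretap sets. A rate vector $R$ is \emph{securely achievable} if there is a sequence of schemes with $n\to\infty$ and $N_j/n\to R_j$ such that the decoding error probabilities tend to zero and $I(W;Z_{\cA}^n,F)\to0$ for every wiretap set $\cA$. When the wiretap sets are all sets of at most $t$ links of a network $\cN$, the set of such vectors is denoted by $\mathcal{C}_t(\cN)$.
\end{defin}

We call a network \emph{elementary} if: (i) there is at most one directed path between any two nodes; (ii) every link has $\delta_e=0$ and is of one of the three kinds above; (iii) every session goes from the tail to the head of a private or half link, and no two sessions share a link. We write $R_e$ for the rate of the session on $e$, with $R_e=0$ if there is none. Without security, the capacity region of an elementary network is the unit cube. The next statement is a routine application of the method of~\cite{ACF,Line}, included for comparison.

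\begin{prop}\label{prop:one}
For an elementary network $\cN$, we have $R\in\mathcal{C}_1(\cN)$ if and only if $R\geq 0$ and there are numbers $b_e\geq0$ such that
\begin{align*}
R_e+b_e&\leq1 &&\text{for every link } e,\\
R_e&\leq b_e &&\text{for every half link } e,\\
b_e&\leq\textstyle\sum_{e'\text{ entering the tail of }e}b_{e'} &&\text{if the tail of $e$ has no randomness.}
\end{align*}
\end{prop}

Our main results are the following two theorems.

\begin{thm}\label{thm:main}
Let $m\geq1$ and $t\geq2$, and assume $L\geq2$ if $t=2$. One can construct an elementary network $\cN_{m,t}$, a rational $\theta>0$ and an injective rational affine map $h\mapsto R(h)$ such that, for all $h\in[0,\theta]^{2^m-1}$,
\[
R(h)\in\mathcal{C}_t(\cN_{m,t})\quad\Longleftrightarrow\quad h\in\Gam_m .
\]
For $t\geq3$ the construction does not depend on $q$ or $L$.
\end{thm}

\begin{thm}\label{thm:tree}
For every $m\geq1$ one can construct a network $\mathcal{T}_m$ whose underlying undirected graph is a tree, with two unicast sessions and a list of wiretap sets, that has the following property. Its erasure probabilities are rational affine functions of a parameter $h\in[0,\frac1{4m}]^{2^m-1}$ with $h([1:m])>0$. For every packet size, the pair $(\frac12,\frac12)$ is securely achievable if and only if $h\in\Gam_m$.
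\end{thm}

\begin{cor}\label{cor}
Fix $q$, $L$ and $t\geq2$. In the statements about $\mathcal{C}_t$, assume $L\geq2$ if $t=2$.
\begin{enumerate}
\item No algorithm decides whether a given rational vector lies in $\mathcal{C}_t(\cN)$ for a given elementary network $\cN$. No algorithm decides whether $(\frac12,\frac12)$ is securely achievable on a given two-session tree with rational erasure probabilities and a given list of wiretap sets.
\item The region $\mathcal{C}_t(\cN_{4,t})$ is not a polytope, and is not even semialgebraic. It is therefore not described by any finite linear or semidefinite program, whatever the coefficients and auxiliary variables.
\item The capacity region of $\mathcal{T}_4$ is not described by any LP whose coefficients are semialgebraic (for instance rational) functions of the erasure probabilities.
\item On $\cN_{4,t}$, and on $\mathcal{T}_4$ for suitable erasure probabilities, some securely achievable rate vector is not achievable by linear schemes.
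\end{enumerate}
\end{cor}
Here a scheme is linear if the randomness consists of uniform symbols and all encoders are $\mathbb{F}_q$-linear for each value of the feedback.

\section{Encoding Entropy Vectors in the Secure Capacity}\label{sec:proof}

\subsection{The Networks}\label{sec:nets}
\subsubsection{The network $\cN_{m,t}$}
Let $\beta=1/(2t)$. Let $\theta=\beta/L$ if $t=2$, and $\theta=\beta$ if $t\geq3$. All links have $\delta_e=0$, and nodes have no randomness unless stated. The session rates listed below form the vector $R(h)$. There are three building blocks.

A \emph{register} of size $c$ is a private link between two new nodes, with a session of rate $1-c$. The session leaves room for random packets at rate $c$. A node \emph{reads} a register if it is reached from the head of that register by a private link with no session. The tail of a register either has randomness and no incoming links, in which case the register is a \emph{seed}, or it reads some earlier registers, called its \emph{parents}.

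A \emph{meter} of size $\rho$ on a link $e$ consists of $t-1$ new nodes with randomness, called \emph{helpers}, a public link from each helper to the head of $e$, and a half link from the head of $e$ to a new node. The half link has a session of rate $\rho$. The meter will force $e$ to carry randomness at rate $\rho$.

A \emph{test} of rate $r$ is a half link between two new nodes, with a session of rate $r$. Its tail reads some registers, called its \emph{inputs}, and $t-1$ new seeds of size $\beta$, called its \emph{baits}. Each bait $B$ has one or more \emph{probes}. A probe of a register $V$ of size $c$ is a public link between two new nodes, whose tail reads $V$ and $B$, and which has a meter of size $c+\beta$. A \emph{blank} probe reads only $B$ and has a meter of size $\beta$. The baits will protect the test unless the eavesdropper takes one probe of each bait.

For $k\leq t-1$, the \emph{entropy test} $[V\,|\,V_1,\ldots,V_k;\,r]$ has rate $r$ and the single input $V$. Each of its baits has exactly one probe. These are probes of $V_1,\ldots,V_k$ and $t-1-k$ blank probes.

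The network $\cN_{m,t}$ contains:
\begin{itemize}
\item a seed $K$ of size $\theta$;
\item for each nonempty $S\subseteq[1:m]$, a register $V^S$ of size $h(S)$ with parent $K$, where we abbreviate $V^{\{i\}}$ to $V^i$;
\item for each nonempty $S$, with $i=\max S$, the entropy test $[V^i\,|\,V^{S\setminus\{i\}};\,h(S)-h(S\setminus\{i\})]$, where $V^\emptyset$ is omitted;
\item for each $S$ with $|S|\geq2$ and each $i\in S$, a \emph{dependence gadget}, which will force $V^i$ to be a function of $V^S$.
\end{itemize}

For $t\geq3$ the dependence gadget is the entropy test $[K\,|\,V^i,V^S;\,\theta-h(S)]$.

For $t=2$ it is built on the set of \emph{points}
\[
\cJ=\{0,+,-\}\cup\{(k,\alpha):k\in[2:L],\ \alpha\in\mathbb{F}_q,\ (k,\alpha)\neq(2,0)\}.
\]
For $k\in[3:L]$, the \emph{line of type $k$} is $\{0\}\cup\{(k,\alpha):\alpha\in\mathbb{F}_q\}$. There are two lines of type $2$, namely $\mathcal{L}_\pm=\{0,\pm\}\cup\{(2,\alpha):\alpha\neq0\}$. Every line has $q+1\geq3$ points. A \emph{base} consists of two points of one line and, for each of the other $L-2$ types, one point other than $0$ on a line of that type. Let $\cD=\{(k,0):k\in[3:L]\}$, which is empty if $L=2$. The gadget contains:
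\begin{itemize}
\item new seeds $P_2,\ldots,P_L$ of size $\theta$;
\item a register $G_j$ of size $\theta$ for each $j\in\cJ$, where $G_0$ is $K$ itself, $G_{(k,\alpha)}$ has parents $K,P_k$, $G_+$ has parents $V^i,P_2$, and $G_-$ has parents $V^S,P_2$;
\item the entropy test $[G_+\,|\,P_2;\,h(\{i\})]$;
\item the entropy tests $[G_j\,|\,G_{j'};\,\theta]$ for all distinct $j,j'$ on a common line;
\item a \emph{product test}: a test of rate $(L-1)\theta$ with inputs $K,P_2,\ldots,P_L$, whose single bait has a probe of every $G_j$, and whose half link has a meter of size $2\beta$.
\end{itemize}
At every node, the tails of the incoming links have pairwise disjoint sets of ancestors, where a node counts as its own ancestor. Hence paths are unique and $\cN_{m,t}$ is elementary. Only the rates depend on $h$.

\subsubsection{The tree $\mathcal{T}_m$}
Let $c=1/(4m)$. For $S\subseteq[1:m]$, including $S=\emptyset$, put
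\[
r_{1,S}=h([1:m])-h(S),\qquad r_{2,S}=(m-|S|)c+h(S).
\]
Session $j\in[1:2]$ goes from $\mathsf{S}_j$ to $\mathsf{D}_j$. Only the nodes named $\mathsf{H}$ have randomness. The links are as follows.
\[
\begin{array}{llll}
\text{name}&\text{link}&\text{kind}&1-\delta_e\\\hline
k_i,\ i\in[1:m]&\mathsf{H}_i\to\mathsf{M}_1&\text{public}&c\\
k_0&\mathsf{H}_0\to\mathsf{M}_2&\text{private}&h([1:m])\\
&\mathsf{M}_1\to\mathsf{S}_1,\ \ \mathsf{M}_1\to\mathsf{M}_2&\text{private}&1\\
v&\mathsf{M}_2\to\mathsf{S}_2&\text{public}&mc\\
g_{j,S}&\mathsf{H}_{j,S}\to\mathsf{S}_j&\text{public}&\frac12-r_{j,S}\\
a_j&\mathsf{S}_j\to\mathsf{D}_j&\text{half}&1
\end{array}
\]
For each $S\subseteq[1:m]$ there are two wiretap sets,
\begin{align*}
\cA_{1,S}&=\{a_1,v\}\cup\{k_i:i\in S\}\cup\{g_{1,S'}:S'\neq S\},\\
\cA_{2,S}&=\{a_2\}\cup\{k_i:i\in S\}\cup\{g_{2,S'}:S'\neq S\}.
\end{align*}

\subsection{Achievability}
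As in~\cite{CzapP2P,ACF}, the schemes first share keys and then send the messages. We use privacy amplification in the following standard form~\cite{BBCM}, \cite[Ch.~17]{CK}. Let $T,\Sigma_1,\ldots,\Sigma_k$ be finite random variables, let $0\leq\rho<\min_iH(T|\Sigma_i)$, and take $\nu$ i.i.d.\ copies. Then there are maps $g_\nu$ into strings of $\lfloor\nu\rho\rfloor$ packets such that
\begin{equation}\label{eq:pa}
\lfloor\nu\rho\rfloor-H\left(g_\nu(T^\nu)\,|\,\Sigma_i^\nu\right)\to0\qquad\text{for every } i.
\end{equation}

A \emph{round} assigns to each link $e$ a string $T_e$ of fixed length. The tail of $e$ computes it from its incoming strings and its randomness, without using any message. We consider sequences of rounds indexed by a scale $\ell\to\infty$, and in this subsection $\lesssim$ and $\approx$ allow an error of $o(\ell)$. We write $Z(T)$ for the string $T$ with each packet erased independently with probability $1/2$. For any side information $\Sigma$ independent of these erasures,
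\begin{equation}\label{eq:half}
H(T|Z(T),\Sigma)\geq H(T|\Sigma)-|T|/2.
\end{equation}

\begin{lem}\label{lem:ach}
Suppose that each session occupies its own private or half link. Suppose there is a sequence of rounds such that $|T_e|\lesssim(1-\delta_e-R_e)\ell$ for every $e$, and
\begin{equation}\label{eq:hidden}
H(T_a\,|\,Z(T_a),T_{\cA'})\gtrsim R_a\ell/2
\end{equation}
for every wiretap set $\cA$ and every half link $a\in\cA$, where $\cA'$ is the set of non-private links in $\cA\setminus\{a\}$. Then $R$ is securely achievable.
\end{lem}

\begin{proof}
Fix a small $\eta>0$ and a large $\ell$, and run $\nu\to\infty$ independent rounds. On lossy links, repeat each packet until it is acknowledged. Messages on private links are sent as they are.

On a half link $a$ with $R_a>0$, both endpoints use~\eqref{eq:pa} to compute from $T_a^\nu$ a key $\kappa_a$ of $\lfloor\nu\ell(R_a/2-\eta)\rfloor$ packets. For every $\cA\ni a$, the entropy of $\kappa_a$ given $(Z(T_a)^\nu,T_{\cA'}^\nu)$ is $|\kappa_a|-o(1)$. The source sends $W_a+M_a\kappa_a$, where $W_a$ has $\lfloor\nu\ell(R_a-4\eta)\rfloor$ packets and $M_a$ is a matrix over $\mathbb{F}_{q^L}$. Except with probability exponentially small in $\nu$, the eavesdropper receives at most $|\kappa_a|-\nu\ell\eta/2$ of these packets. A random choice of $M_a$ shows that we can fix it so that the corresponding rows are linearly independent, again except with exponentially small probability. When they are, the packets she receives are masked by a string whose conditional entropy is within $o(1)$ of its length.

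Given the messages $W_{-a}$ other than $W_a$, the rest of her view is a function of $(Z(T_a)^\nu,T_{\cA'}^\nu)$ and of independent channel states. Thus $I(W_a;Z_{\cA}^n,F|W_{-a})\to0$. Her view does not depend on the messages on private links or on links outside $\cA$. Since the messages are independent,
\[
I(W;Z_{\cA}^n,F)\leq\sum_aI(W_a;Z_{\cA}^n,F\,|\,W_{-a})\to0.
\]

For large $\ell$, every link finishes within $(1+\eta)\nu\ell$ slots, except on an event that is determined by $F$ and has exponentially small probability. This event adds $o(1)$ to the error probability and to the leakage. To respect causality, run a large fixed number of independent blocks and delay each link by as many blocks as its depth. The rate loss is arbitrarily small. Finally, let $\eta\to0$.
\end{proof}

Concatenating independent rounds gives a round at a larger scale. So by~\eqref{eq:pa}, a node may \emph{hash} within a round: if its data has entropy $\gtrsim r\ell$ given each of finitely many side informations, it can compute a string of length $\approx r\ell$ whose entropy given each of them is $\approx r\ell$.

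\begin{lem}\label{lem:types}
Let $h\in\Gam_m$. Along some sequence $\ell\to\infty$ there are a uniform string $K_0$ with $|K_0|\approx h([1:m])\ell$, and strings $\xi^S$ that are functions of $K_0$, with the following properties: $|\xi^S|\approx H(\xi^S)\approx h(S)\ell$, and $\xi^S$ and $(\xi^i)_{i\in S}$ determine each other.
\end{lem}

\begin{proof}
By a diagonal argument we may assume that $h$ is the entropy vector of a distribution with rational probabilities. Let $\mathcal{X}$ be the set of sequences of length $\ell$ with exactly this joint type. Its projection $\mathcal{X}_S$ onto the variables in $S$ has $\log_{q^L}|\mathcal{X}_S|\approx h(S)\ell$, and all fibres of the projection have equal size. Take the shortest $K_0$ with at least $|\mathcal{X}|$ values and map it onto $\mathcal{X}$ as evenly as possible. Let $\xi^S$ be the index in $\mathcal{X}_S$ of the projection of the image. No value of $\xi^S$ has probability above $2/|\mathcal{X}_S|$, which gives the entropy estimate.
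\end{proof}

\subsubsection{One wiretapped link}
For Proposition~\ref{prop:one}, let $T_e$ consist of $\approx b_e\ell$ packets. They are fresh if the tail has randomness, and otherwise are distinct packets chosen among those entering the tail. Because paths are unique, the packets entering any node are independent and uniform. The left side of~\eqref{eq:hidden} is then $\approx b_a\ell/2$, and Lemma~\ref{lem:ach} applies.

\subsubsection{The network $\cN_{m,t}$}
Let $h\in\Gam_m\cap[0,\theta]^{2^m-1}$. We denote the string on a register by the name of the register, and we pad with zeros when adding strings of different lengths. A link that reads a register copies its string. The other strings are as follows.
\begin{itemize}
\item Baits are uniform of length $\approx\beta\ell$. The seeds $K$ and $P_k$ are uniform, of a common length $\approx\theta\ell$ that is at least $|K_0|$ and at least every $|\xi^i|$. We take $K_0$ to be a prefix of $K$ and set $V^S=\xi^S$.
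\item In a gadget with $t=2$, put $P_2'=P_2+\xi^i$, and $P_k'=P_k$ for $k\geq3$. Set $G_+=G_-=P_2'$ and $G_{(k,\alpha)}=P_k'+\alpha K$. Each register is a function of its parents, and $K,P_2',\ldots,P_L'$ are independent and uniform.
\item A probe carries its register followed by its bait.
\item Each entropy test $[V|V_1,\ldots,V_k;r]$ now satisfies $H(V|V_1,\ldots,V_k)\approx r\ell$. It carries a hash of $V$ of length $\approx r\ell$, formed for the side information $(V_1,\ldots,V_k)$, followed by its baits.
\item A product test carries $L|K|\approx\beta\ell$ packets followed by its bait. The $u$-th of these packets consists of the $u$-th symbols of $K,P_2',\ldots,P_L'$.
\item In a meter on $e$, each helper sends a fresh uniform string of length $|T_e|$. The half link carries the sum of $T_e$ and these $t-1$ strings.
\end{itemize}
A link with a meter of size $\rho$ has $|T_e|\approx H(T_e)\approx\rho\ell$. Tests have rate at most $\beta$ and strings of length $\lesssim t\beta\ell=\ell/2$, and meters have size at most $2\beta\leq1/2$. So the length condition of Lemma~\ref{lem:ach} holds.

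We now check~\eqref{eq:hidden} for $|\cA|\leq t$ and a half link $a\in\cA$. Suppose $\cA'$ contains the half link of a meter. Then $\cA$ contains at most $t-2$ of that meter's helper links, so the string on this half link is masked by a uniform string that occurs nowhere else in $(T_a,T_{\cA'})$. We may therefore delete all meter half links from $\cA'$. After that, the helper strings of meters other than that of $a$ are independent of everything left, and we delete them too. Four cases remain.

(i) The link $a$ belongs to a meter, and one of its helper links is not in $\cA$. Then $T_a$ is uniform and independent of $T_{\cA'}$, and~\eqref{eq:half} gives~\eqref{eq:hidden}.

(ii) The link $a$ belongs to a meter on $e$, and $\cA$ consists of $a$ and its helper links. Then $H(T_a|T_{\cA'})=H(T_e)\approx|T_a|\approx R_a\ell$, and~\eqref{eq:half} applies again.

(iii) The link $a$ is a test, and one of its baits has no probe in $\cA$. This bait is independent of the rest of $T_a$ and of all the remaining strings. Its erased packets contribute $\approx\beta\ell/2\geq R_a\ell/2$.

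(iv) The link $a$ is a test, and $\cA$ consists of $a$ and one probe of each bait. The eavesdropper then knows the baits and the probed registers. For an entropy test, apply~\eqref{eq:half} to the hash. For a product test, the probed register $G_j$ reveals one nonzero linear form of each of $L|K|$ independent uniform packets. Each erased packet keeps entropy $(L-1)/L$, for a total of $(L-1)|K|/2\approx R_a\ell/2$.

Hence $R(h)\in\mathcal{C}_t(\cN_{m,t})$.

\subsubsection{The tree $\mathcal{T}_m$}
Let $h\in\Gam_m$. Link $k_0$ carries $K_0$. For $i\geq1$, link $k_i$ carries a uniform string $K_i$ of length $\approx c\ell$, at least as long as $\xi^i$. Node $\mathsf{M}_1$ forwards $K_{[1:m]}$ on both its links, and $\mathsf{M}_2$ sends $V=(K_i+\xi^i)_{i\in[1:m]}$. Since $V$ is uniform and independent of $K_0$,
\begin{align*}
H(K_{[1:m]}|V,K_S)&=H(\xi^{[1:m]}|\xi^S)\approx r_{1,S}\ell,\\
H(V|K_S)&\approx(m-|S|)c\ell+H(\xi^S)\approx r_{2,S}\ell.
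\end{align*}
Link $g_{j,S}$ carries a uniform string of length $\approx(\frac12-r_{j,S})\ell$. For every $S$, the data at $\mathsf{S}_j$ then has entropy $\approx\ell/2$ given the public links in $\cA_{j,S}$. Node $\mathsf{S}_j$ hashes it to a string $T_{a_j}$ of length $\approx\ell/2$. By~\eqref{eq:half} and Lemma~\ref{lem:ach}, the pair $(\frac12,\frac12)$ is securely achievable.

\subsection{Converse}
The converse has three steps. The two lemmas are proved in Appendix~\ref{app:lemmas} and applied in Appendices~\ref{app:one}--\ref{app:tree}.

\noindent{\bf Step 1.} A message on a half link needs as much secret randomness as its own length.

\begin{lem}\label{lem:half}
Let $X^n$ be the input of a half link, $Z^n$ the eavesdropper's output, and $W_a$ a uniform message of $N$ packets. Let the erasures be independent of $(X^n,W_a,\Sigma)$. If $H(W_a|X^n)\approx0$ and $I(W_a;Z^n,\Sigma)\approx0$, then
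\begin{equation}\label{eq:chain}
N\lesssim H(X^n|Z^n,\Sigma)\leq\tfrac12H(X^n|\Sigma)\leq\tfrac12\left(N+H(X^n|W_a,\Sigma)\right).
\end{equation}
In particular, $N\lesssim H(X^n|W_a,\Sigma)$.
\end{lem}

This turns every meter and every entropy test into a lower bound on a conditional entropy. It suffices for Proposition~\ref{prop:one}, for Theorem~\ref{thm:tree}, and for Theorem~\ref{thm:main} with $t\geq3$.

\noindent{\bf Step 2.} In a product test, the chain~\eqref{eq:chain} is tight for every probe. This forces $G_+$ and $G_-$ to carry the same information, although no wiretap set contains the test together with both of their probes.

\begin{lem}\label{lem:rigid}
Let $L\geq2$. Let $X^n$ be the input of a half link and $Z^n$ the eavesdropper's output. Let $C$ and $G_j$, $j\in\cJ$, be finite random variables, with the erasures independent of $(X^n,C,G_{\cJ})$. Suppose that, for every point $j$ and every base $\cB$,
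\begin{subequations}
\begin{align}
&H(G_j|C)\approx\theta n,\qquad H(G_{\cB}|C)\approx H(G_{\cJ}|C)\approx L\theta n,\label{eq:ra}\\
&I(G_+,G_-;G_{\cD}|C)\approx0,\label{eq:rb}\\
&H(G_{\cJ}|X^n,C)\approx0,\label{eq:rc}\\
&H(X^n|Z^n,G_j,C)\approx\tfrac12H(X^n|G_j,C).\label{eq:rd}
\end{align}
\end{subequations}
Then $H(G_+|G_-,C)\approx0$.
\end{lem}

\noindent{\bf Step 3.} Any sequence of schemes that achieves the prescribed rates then satisfies, for every nonempty $S$,
\begin{equation}\label{eq:goal}
H(V^i:i\in S\,|\,W_0)\approx h(S)n\ \text{ in }\cN_{m,t},\qquad
H(Y_{k_i}^n:i\in S\,|\,Y_v^n,F)\approx h(S)n\ \text{ in }\mathcal{T}_m.
\end{equation}
Here $W_0$ denotes the messages on the registers, and a register stands for the sequence sent on it. In both cases $h\in\Gam_m$, which completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:tree}.

\subsection{Consequences}
We now prove Corollary~\ref{cor}.

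For part 1, Yashfe~\cite[Theorem~1]{Yashfe} proved that no algorithm, given $m$ and an integer vector $h$, decides whether $h\in\Gam_m$. The answer is immediate if $h$ has a negative entry or if $h([1:m])=0$. Any other $h$ can be scaled by a positive rational into the range of Theorem~\ref{thm:main} or Theorem~\ref{thm:tree}.

For part 2, the cone $\Gam_4$ is not polyhedral~\cite{Matus}. By a theorem of Takahashi, for which we refer to the account in~\cite{Csirmaz}, it is not semialgebraic either. If $\mathcal{C}_t(\cN_{4,t})$ were a polytope, or semialgebraic, then the same would hold for $\Gam_4\cap[0,\theta]^{15}$ by Theorem~\ref{thm:main}. The cone generated by this set, which is $\Gam_4$, would then be polyhedral, or semialgebraic, respectively. Finally, projections of the feasible sets of linear and semidefinite programs are semialgebraic by the Tarski--Seidenberg theorem.

For part 3, such an LP would likewise make the set of parameters $h$ for which $(\frac12,\frac12)$ is achievable semialgebraic. By Theorem~\ref{thm:tree}, this set generates the cone $\Gam_4$.

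For part 4, under a linear scheme the left sides of~\eqref{eq:goal} are nonnegative combinations of rank functions of subspace arrangements. Hence $h$ satisfies the Ingleton inequality, which holds for all such rank functions. Some vectors in $\Gam_4$ violate it~\cite{Hammer}.

\section{Conclusions}\label{sec:concl}
Unique paths make the problem without security trivial, but they do not make the secure problem tractable. On elementary networks with packets of at least two symbols, one wiretapped link leads to an LP, while two lead to an undecidable problem. With prescribed wiretap sets, undecidability already occurs for two sessions on a tree.

We have not obtained both restrictions at once. Our results leave open the case of a tree, or of two sessions on a network with unique paths, when the eavesdropper may choose any two links. They also leave open the case $t=2$ when a packet is a single symbol of a prime field.

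\appendices

\section{Proof of Lemmas~\ref{lem:half} and~\ref{lem:rigid}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:half}]
Let the random set $\cI\subseteq[1:n]$ contain each index independently with probability $\lambda$. Put $\varphi(\lambda)=\mathbb{E}_{\cI}H(X_{\cI}|\Sigma)$. Differentiating this polynomial gives
\begin{equation}\label{eq:deriv}
\varphi'(\lambda)=\sum_{i=1}^n\mathbb{E}_{\cI}H(X_i|X_{\cI\setminus\{i\}},\Sigma),
\end{equation}
which is nonincreasing in $\lambda$. So $\varphi$ is concave, and $\varphi(0)=0$. Therefore $H(X^n|Z^n,\Sigma)=\varphi(1)-\varphi(1/2)\leq\varphi(1)/2$, which is the middle inequality in~\eqref{eq:chain}. The first follows from $N\approx H(W_a|Z^n,\Sigma)\leq H(X^n|Z^n,\Sigma)+H(W_a|X^n)$. The last follows from the chain rule.
\end{proof}

For Lemma~\ref{lem:rigid} we first treat a single packet. Given a random packet $X$ and finite random variables $U_j$, $j\in\cJ$, let $p_j=\Pr\{X=\cdot\,|\,U_j\}$, which is a random probability vector. Define the \emph{defect}
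\[
\Delta=I(U_+,U_-;U_{\cD})+\sum_{\text{bases }\cB}\left[\TC(U_{\cB})+\TC(U_{\cB}|X)+I(X;U_{\cJ}|U_{\cB})\right].
\]

\begin{lem}\label{lem:single}
For every $\tau>0$ there is $\epsilon>0$, depending only on $\tau$, $q$ and $L$, such that $\Delta\leq\epsilon$ implies $\mathbb{E}\|p_+-p_-\|_1\leq\tau$.
\end{lem}

\begin{proof}
Otherwise there is a sequence of joint laws with $\Delta\to0$ and $\mathbb{E}\|p_+-p_-\|_1>\tau$. Let $p$ be the law of $X$, and let $p_*=\Pr\{X=\cdot\,|\,U_{\cJ}\}$.

\emph{Passing to a limit.} Fix a base $\cB$. Pinsker's inequality applied to $\TC(U_{\cB}|X)$ gives
\[
\sum_{u,x}\Big|P(u,x)-p(x)\prod_{j\in\cB}P(u_j|x)\Big|\to0,
\]
where $u$ runs over the values of $U_{\cB}$. Multiplying each term by $p(x)^{L-1}\leq1$ and using Bayes' rule, we get
\[
\sum_{u,x}\Big|p(x)^{L-1}P(u,x)-\prod_{j\in\cB}P(u_j)\prod_{j\in\cB}P(x|u_j)\Big|\to0.
\]
Since $\TC(U_{\cB})\to0$ and $\sum_x\prod_jP(x|u_j)\leq1$, we may replace $\prod_jP(u_j)$ by $P(u)$. Since $I(X;U_{\cJ}|U_{\cB})\to0$, we may then replace $P(x|u)$ by $p_*(x)$. Thus
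\[
\mathbb{E}\sum_x\Big|p(x)^{L-1}p_*(x)-\prod_{j\in\cB}p_j(x)\Big|\to0.
\]
All these vectors lie in one compact simplex. Pass to a subsequence along which $p$ converges and the joint law of $p_*$ and the $p_j$ converges weakly. The limit has the following properties:
\begin{itemize}
\item $\mathbb{E}p_j=p$ for all $j$;
\item for each base $\cB$, the vectors $p_j$, $j\in\cB$, are independent, and $p(x)^{L-1}p_*(x)=\prod_{j\in\cB}p_j(x)$ almost surely;
\item $(p_+,p_-)$ is independent of $(p_j)_{j\in\cD}$.
\end{itemize}
It suffices to show that these properties force $p_+=p_-$ almost surely. If $p(x)=0$, then $p_\pm(x)=0$. Otherwise put $r_j=p_j(x)/p(x)$ and $r_*=p_*(x)/p(x)$. Then $\mathbb{E}r_j=1$, and $r_*=\prod_{j\in\cB}r_j$ for every base.

\emph{One line.} Take a line, and a set $\cD'$ of $L-2$ points that completes every pair of its points to a base. Condition on the event $\Omega'$ that $r_j>0$ for all $j\in\cD'$, which has positive probability. The $q+1$ variables $r_j$ on the line keep their laws and remain pairwise independent. The product $r_jr_{j'}$ is the same for all pairs of distinct points on the line.

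If two of these variables are positive, then so is any third one, and comparing products shows that the first two are equal. Two independent variables that are equal whenever both are positive have the same single positive value. So there is a constant $c\geq1$ such that each $r_j$ on the line equals $c$ with probability $1/c$, and equals $0$ otherwise.

Any two of the events $\{r_j>0\}$ meet in the same event, which has probability $1/c^2$. Their union therefore has probability
\begin{equation}\label{eq:sun}
(q+1)\Big(\frac1c-\frac1{c^2}\Big)+\frac1{c^2}=1-\frac{(c-1)(c-q)}{c^2}.
\end{equation}
Hence $c=1$ or $c\geq q$. Every line contains the point $0$, so $c=c(x)$ is the same for all lines.

\emph{Counting packet values.} We now drop the conditioning. Call $x$ active if $p(x)>0$ and $c(x)>1$, and let $\mu$ be the total probability of the active values. If $c(x)=1$, then $p_*(x)=p_\pm(x)=p(x)$ almost surely. So $p_*$ gives mass at most $\mu$ to the active values. For active $x$, we have $p_*(x)=c(x)^Lp(x)$ with positive probability, and hence $p(x)\leq\mu/c(x)^L\leq\mu/q^L$. There are at most $q^L$ active values, and their probabilities sum to $\mu$. It follows that $c(x)=q$ for every active $x$.

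\emph{The last point of a line.} Let $x$ be active, and take the lines $\mathcal{L}_+$ and $\mathcal{L}_-$ with $\cD'=\cD$. The probability in~\eqref{eq:sun} is $1$. So on $\Omega'$, each of the two lines has either exactly one positive variable or only positive variables. Thus $r_+=q$ if all or none of the $q$ variables shared by the two lines are positive, and $r_+=0$ otherwise. The same rule gives $r_-$. Hence $r_+=r_-$ on $\Omega'$. Since $(r_+,r_-)$ is independent of $\Omega'$, we get $r_+=r_-$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Adjoining to $C$ a variable of entropy $o(n)$ affects neither \eqref{eq:ra}--\eqref{eq:rc} nor the conclusion. We do this twice, and then apply Lemma~\ref{lem:single} to each packet.

\emph{1) Making the packets conditionally independent.}
Fix $j$ and define $\varphi$ as above, with $\Sigma=(G_j,C)$. The function $\psi(\lambda)=\varphi(\lambda)-\lambda\varphi(1)$ is concave and vanishes at $0$ and $1$. By~\eqref{eq:rd}, the number $d=\psi(1/2)$ is $o(n)$. For $0<\lambda\leq1/2$, concavity gives $\psi(\lambda)\leq2d$, and so
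\[
\varphi'(\lambda)\leq\varphi(\lambda)/\lambda\leq\varphi(1)+2d/\lambda.
\]
By~\eqref{eq:deriv}, $\mathbb{E}_{\cI}\sum_iH(X_i|X_{\cI},\Sigma)\leq\varphi'(\lambda)$. Also $\mathbb{E}_{\cI}H(X^n|X_{\cI},\Sigma)\geq\varphi(1)-\lambda n$. Therefore
\[
\mathbb{E}_{\cI}\left[\TC(X^n|X_{\cI},\Sigma)+|\cI|\right]\leq2d/\lambda+2\lambda n.
\]
This is $o(n)$ if $\lambda\to0$ slowly enough. For each $j$, fix a set $\cI$ that satisfies this bound, and adjoin all the corresponding packets $X_{\cI}$ to $C$. Conditioning on a further variable increases a total correlation by at most the entropy of that variable. So now, for every $j$,
\begin{equation}\label{eq:product}
\sum_iH(X_i|G_j,C)\approx H(X^n|G_j,C)\approx H(X^n|C)-\theta n,
\end{equation}
where the second relation uses~\eqref{eq:ra} and~\eqref{eq:rc}.

\emph{2) Quantizing.}
Partition the simplex of distributions on $\mathbb{F}_q^L$ by a grid of cubes of side $\eta$. Let $\omega(\eta)$ bound the variation of the entropy on any cube of that side, with $\omega(\eta)\to0$ as $\eta\to0$. Let $U_{ji}$ be the cube that contains $\Pr\{X_i=\cdot\,|\,G_j,C\}$. It is a function of $(G_j,C)$, and for fixed $\eta$ it takes boundedly many values. The law of $X_i$ given $(U_{ji},C)$ is an average of points of that cube, so it lies in the cube. Hence
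\begin{equation}\label{eq:quant}
H(X_i|U_{ji},C)\leq H(X_i|G_j,C)+\omega(\eta).
\end{equation}

\emph{3) Wringing.}
Consider the following pairs $(\cJ_1,\cJ_2)$ of sets of points: the pair $(\{+,-\},\cD)$, and the pairs $(\{j\},\cB\setminus\{j\})$ for all bases $\cB$ and $j\in\cB$. By~\eqref{eq:ra} and~\eqref{eq:rb}, each has $I(G_{\cJ_1};G_{\cJ_2}|C)\approx0$. Fix $\eta,\gamma>0$. We claim that there is a variable $\Lambda$ with $H(\Lambda)=o(n)$ such that, for all these pairs,
\begin{equation}\label{eq:wring}
\sum_iI(U_{\cJ_1i};U_{\cJ_2i}|C,\Lambda)\leq2\gamma n.
\end{equation}

Start with a constant $\Lambda$. If some pair violates~\eqref{eq:wring}, perform the following stage. Write $a_i=U_{\cJ_1i}$ and $b_i=U_{\cJ_2i}$. We have $I(a^n;b^n|C,\Lambda)\leq H(\Lambda)+o(n)$. For every $i$, the chain rule gives
\[
I(a^n;b^n|C,\Lambda)\geq I(a_i;b_i|C,\Lambda)+I(a^n;b^n|C,\Lambda,a_i,b_i).
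\]
As long as the first term on the right exceeds $\gamma$ for some $i$, adjoin that $(a_i,b_i)$ to the conditioning. This stops after at most $(H(\Lambda)+o(n))/\gamma$ steps, each of which adds bounded entropy. The result $\Lambda'$ has $H(\Lambda')=O(H(\Lambda))+o(n)$, and $I(a_i;b_i|C,\Lambda')\leq\gamma$ for all $i$. Replace $\Lambda$ by $\Lambda'$.

A stage may spoil~\eqref{eq:wring} for another pair, so we must bound the number of stages. We have
\[
I(a_i;b_i|C,\Lambda)-I(a_i;b_i|C,\Lambda')\leq I(a_i;\Lambda'|C,\Lambda)\leq I(U_{\cJ i};\Lambda'|C,\Lambda).
\]
Summing over $i$ shows that each stage lowers $\sum_iH(U_{\cJ i}|C,\Lambda)$ by at least $\gamma n$. This sum starts at $O(n)$, so the number of stages is bounded independently of $n$. The claim follows.

We now let $\eta,\gamma\to0$ so slowly that $H(\Lambda)$ remains $o(n)$, and put $C'=(C,\Lambda)$. By~\eqref{eq:wring}, for every base,
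\begin{equation}\label{eq:indep}
\sum_i\TC(U_{\cB i}|C')\approx0,\qquad\sum_iI(U_{+i},U_{-i};U_{\cD i}|C')\approx0.
\end{equation}

\emph{4) The average defect vanishes.}
Write $H_0=H(X^n|C)$. We have
\begin{equation}\label{eq:three}
\sum_iH(X_i|U_{ji},C')\stackrel{\rm(a)}{\lesssim}H_0-\theta n,\qquad
\sum_iH(X_i|C')\stackrel{\rm(b)}{\gtrsim}H_0,\qquad
\sum_iH(X_i|U_{\cJ i},C')\stackrel{\rm(c)}{\gtrsim}H_0-L\theta n,
\end{equation}
where: (a) follows from~\eqref{eq:product} and~\eqref{eq:quant}; (b) follows from subadditivity; and (c) follows from~\eqref{eq:ra}, because the sum is at least $H(X^n|G_{\cJ},C')$.

For a single packet and a base $\cB$, the following identity holds:
\[
\TC(U_{\cB}|X)+I(X;U_{\cJ}|U_{\cB})-\TC(U_{\cB})=\sum_{j\in\cB}H(X|U_j)-(L-1)H(X)-H(X|U_{\cJ}).
\]
Apply it to $(X_i,U_{\cJ i})$ given $C'$, and sum over $i$. By~\eqref{eq:three}, the right side sums to at most
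\[
L(H_0-\theta n)-(L-1)H_0-(H_0-L\theta n)+o(n)=o(n).
\]
Together with~\eqref{eq:indep}, this shows that the defect of $(X_i,U_{\cJ i})$, averaged over $i$ and over the values of $C'$, tends to zero. Let $p_{\pm i}=\Pr\{X_i=\cdot\,|\,U_{\pm i},C'\}$. Lemma~\ref{lem:single} and Markov's inequality give
\[
\sum_i\mathbb{E}\|p_{+i}-p_{-i}\|_1=o(n).
\]

\emph{5) Extracting a common function.}
Fix $\sigma>0$. A randomly shifted grid of side $\sigma$ separates two vectors with probability at most their $\ell_1$ distance divided by $\sigma$. So for some shift, the cubes $Q_{\pm i}$ that contain $p_{\pm i}$ satisfy $\sum_i\Pr\{Q_{+i}\neq Q_{-i}\}=o(n)$. The sequence $Q_\pm^n$ is a function of $(G_\pm,C')$, and its entries take boundedly many values. By Fano's inequality, $H(Q_+^n|G_-,C')\approx0$.

As in~\eqref{eq:quant}, we have $H(X_i|Q_{+i},C')\leq H(X_i|U_{+i},C')+\omega(\sigma)$. Using (a) in~\eqref{eq:three}, we obtain
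\[
I(G_+;G_-|C')\gtrsim H(Q_+^n|C')\geq H(X^n|C')-\sum_iH(X_i|Q_{+i},C')\gtrsim(\theta-\omega(\sigma))n.
\]
Since $H(G_+|C')\approx\theta n$ and $\sigma$ is arbitrary, $H(G_+|G_-,C')\approx0$.
\end{proof}

\section{Proof of the Converse of Proposition~\ref{prop:one}}\label{app:one}
In an elementary network the feedback is constant. Because paths are unique, everything that the head of $e$ knows apart from $X_e^n$ is independent of $(W_e,X_e^n)$. So Fano's inequality gives, for every session,
\begin{equation}\label{eq:fano}
H(W_e|X_e^n)\approx0,\qquad\text{and hence}\qquad H(X_e^n|W_e)\lesssim(1-R_e)n.
\end{equation}
Let $b_e$ be the limit of $H(X_e^n|W)/n$ along a common subsequence. The first constraint follows from~\eqref{eq:fano}. The second follows from Lemma~\ref{lem:half}, with $\Sigma$ the messages other than $W_e$. The third holds because, given $W$, the output of a node without randomness is a function of its inputs.

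\section{Proof of the Converse of Theorem~\ref{thm:main}}\label{app:main}
Take a sequence of schemes that achieves $R(h)$. The sequences on the registers and on the probes are functions of $W_0$ and of the randomness of the seeds. Given $W_0$, the seeds are independent, and every other register is a function of its parents. In particular, conditioning on baits does not change the entropies of the other registers given $W_0$.

\noindent{\bf Registers.} By~\eqref{eq:fano}, a register $V$ of size $c$ satisfies
\begin{equation}\label{eq:reg}
H(V|W_0)\lesssim cn.
\end{equation}

\noindent{\bf Meters.} Consider a meter of size $\rho$ on $e$, with half link $a$. Wiretap $a$ and the $t-1$ helper links. Let $\Sigma$ consist of the sequences on the helper links and all messages other than $W_a$. Secrecy and the independence of the messages give $I(W_a;Z_a^n,\Sigma)\approx0$. The input $X_a^n$ is a function of $(W_a,\Sigma,X_e^n)$. So Lemma~\ref{lem:half} gives
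\begin{equation}\label{eq:meter}
H(X_e^n|W)\gtrsim\rho n.
\end{equation}

\noindent{\bf Probes.} Let $b$ be a probe of a register $V$ of size $c$, with bait $B$. Then $X_b^n$ is a function of $(V,B,W_0)$. By~\eqref{eq:meter} and~\eqref{eq:reg},
\[
(c+\beta)n\lesssim H(X_b^n|W_0)\leq H(V,B|W_0)\lesssim(c+\beta)n.
\]
Therefore
\begin{equation}\label{eq:probe}
H(V|W_0)\approx cn,\qquad H(V,B|X_b^n,W_0)\approx0.
\end{equation}
The same holds for a blank probe, with $V$ constant.

\noindent{\bf Tests.} Wiretap a test $a$ and one probe of each of its baits. Let $\Sigma$ consist of $W_0$, the baits and the registers of these probes. By~\eqref{eq:probe}, the eavesdropper's view and $W_0$ determine $\Sigma$ up to entropy $o(n)$. Hence $I(W_a;Z_a^n,\Sigma)\approx0$, and Lemma~\ref{lem:half} applies. For the entropy test $[V|V_1,\ldots,V_k;r]$, the input $X_a^n$ is a function of $(W_a,\Sigma,V)$, so
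\begin{equation}\label{eq:test}
H(V|V_1,\ldots,V_k,W_0)\gtrsim rn.
\end{equation}

\noindent{\bf Dependence gadgets.} We claim that, for $i\in S$,
\begin{equation}\label{eq:dep}
H(V^i|V^S,W_0)\approx0.
\end{equation}
This is trivial if $|S|=1$. If $|S|\geq2$ and $t\geq3$, then~\eqref{eq:reg}, \eqref{eq:test} and~\eqref{eq:probe} give
\[
H(V^i,V^S|W_0)=H(K|W_0)-H(K|V^i,V^S,W_0)\lesssim h(S)n\approx H(V^S|W_0),
\]
which is~\eqref{eq:dep}.

Now let $t=2$. Let $a$ be the product test, with input sequence $X^n$ and bait $B$. Put $C=(W_0,B)$ and $P=(K,P_2,\ldots,P_L)$. Every $G_j$ is a function of $(P,W_0)$. We verify the four hypotheses of Lemma~\ref{lem:rigid}.

For~\eqref{eq:ra}, each $G_j$ is probed, so $H(G_j|C)\approx\theta n$. Two registers on a line of type $k$ are functions of $(K,P_k,W_0)$, and by~\eqref{eq:test} their joint entropy given $W_0$ is $\approx2\theta n$. By~\eqref{eq:reg}, they therefore determine $(K,P_k)$ given $W_0$, up to entropy $o(n)$, and $H(P_k|W_0)\approx\theta n$. A base thus determines $K=G_0$ and one of the $P_k$. Each of its remaining points, together with $G_0$, determines one more. So $H(G_{\cB}|C)\approx H(G_{\cJ}|C)\approx H(P|C)\approx L\theta n$.

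For~\eqref{eq:rb}, the set $\{0,+\}\cup\cD$ is a base, so $H(G_{\cD}|K,P_2,C)\approx(L-2)\theta n\approx H(G_{\cD}|C)$. The claim follows because $G_+$ and $G_-$ are functions of $(K,P_2,C)$.

For~\eqref{eq:rc}, the sequence $X^n$ is a function of $(P,B,W_0,W_a)$. The meter on $a$ gives
\[
H(X^n|W_0,W_a)\gtrsim2\beta n\gtrsim H(P,B|W_0,W_a).
\]
So $H(P,B|X^n,W_0,W_a)\approx0$. By~\eqref{eq:fano}, we may remove $W_a$ from the conditioning.

For~\eqref{eq:rd}, wiretap $a$ and the probe of $G_j$, so that $\Sigma=(G_j,C)$. Then
\[
H(X^n|W_a,\Sigma)\leq H(P|G_j,C)\approx(L-1)\theta n\approx N_a.
\]
Hence all the terms of~\eqref{eq:chain} agree up to $o(n)$.

Lemma~\ref{lem:rigid} now gives $H(G_+|G_-,W_0)\approx0$. Next, $G_+$ is a function of $(V^i,P_2,W_0)$. By~\eqref{eq:test} and~\eqref{eq:reg},
\[
H(G_+|P_2,W_0)\gtrsim h(\{i\})n\gtrsim H(V^i|P_2,W_0),
\]
so $H(V^i|G_+,P_2,W_0)\approx0$. Therefore
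\begin{align*}
H(V^i|V^S,W_0)&\stackrel{\rm(a)}{=}H(V^i|V^S,P_2,W_0)\stackrel{\rm(b)}{\leq}H(V^i|G_-,P_2,W_0)\\
&\leq H(G_+|G_-,W_0)+H(V^i|G_+,P_2,W_0)\approx0,
\end{align*}
where: (a) holds because $P_2$ is independent of $(V^i,V^S)$ given $W_0$; and (b) holds because $G_-$ is a function of $(V^S,P_2,W_0)$. This proves~\eqref{eq:dep}.

\noindent{\bf The entropy vector.} By~\eqref{eq:dep} and~\eqref{eq:reg},
\[
H(V^i:i\in S\,|\,W_0)\lesssim H(V^S|W_0)\lesssim h(S)n.
\]
For the reverse inequality, let $i=\max S$ and $S'=S\setminus\{i\}$. By~\eqref{eq:dep} and~\eqref{eq:test},
\[
H\big(V^i\,\big|\,(V^{i'})_{i'\in S'},W_0\big)\gtrsim H(V^i|V^{S'},W_0)\gtrsim(h(S)-h(S'))n.
\]
Induction on $|S|$ gives the first relation in~\eqref{eq:goal}.

\section{Proof of the Converse of Theorem~\ref{thm:tree}}\label{app:tree}
Take a sequence of schemes that achieves $(\frac12,\frac12)$. Write $K_i=Y_{k_i}^n$, $K=K_{[1:m]}$ and $V=Y_v^n$. Every link satisfies $H(Y_e^n|F)\leq(1-\delta_e)n$. On a public link, $Y_e^n$ is a function of $(Z_e^n,F)$.

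\noindent{\bf Security constraints.} Let $\Sigma$ consist of $F$ and the outputs $Y_e^n$ of the public links in $\cA_{j,S}$. Given $(W_j,\Sigma)$, the input of $a_j$ is a function of the output of $g_{j,S}$ together with $K$ if $j=1$, or together with $V$ if $j=2$. Apply Lemma~\ref{lem:half} with $N\approx n/2$, and subtract the contribution of $g_{j,S}$, which is at most $(\frac12-r_{j,S})n$. This gives
\begin{equation}\label{eq:tree}
H(K|V,K_S,F)\gtrsim r_{1,S}n,\qquad H(V|K_S,F)\gtrsim r_{2,S}n.
\end{equation}

\noindent{\bf Randomness constraint.} The sequence $V$ is a function of $(K,K_0,F)$. Adding the two bounds in~\eqref{eq:tree} for $S=\emptyset$, we get
\[
(h([1:m])+mc)n\lesssim H(K,V|F)\leq H(K|F)+H(K_0|F)\leq(mc+h([1:m]))n.
\]
All these bounds are therefore tight. So $H(V|F)\approx mcn$, $H(K|V,F)\approx h([1:m])n$, and $H(K_S|F)\approx|S|cn$ for every $S$.

\noindent{\bf The entropy vector.} By~\eqref{eq:tree},
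\begin{align*}
H(K_S|V,F)&=H(K|V,F)-H(K|V,K_S,F)\lesssim h(S)n,\\
H(K_S|V,F)&=H(V|K_S,F)+H(K_S|F)-H(V|F)\gtrsim h(S)n.
\end{align*}
This is the second relation in~\eqref{eq:goal}.

\end{document}
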